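# A complexity dichotomy for the modified output least-squares identification of nonlinear parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized modified output least-squares problem for $-\nabla\cdot(\sigma(a)\nabla u)=1$ on the unit square, with pointwise bounds on $a$ and a fixed positive $C^3$ map $\sigma$ with nonvanishing derivative. Suppose that $\sigma$ is efficiently computable and that $\mathrm P\ne\mathrm{NP}$. We prove that, with an $H^1$ penalty, the optimal value can be approximated in polynomial time if and only if $|\sigma'|$ is concave. For $\sigma(a)=a^p$ this means $1\le p\le2$. The lower bound is a worst-case statement about the continuous problem, so it applies to every discretization. It also holds for an $H^2$ penalty, and for locating a minimizer to a fixed uniform accuracy.

## 1. Introduction

The coefficient of an elliptic equation is often a known nonlinear function of the quantity to be identified. A model case is

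$$-\nabla\cdot(\sigma(a)\nabla u)=1\quad\text{in }\Omega=(0,1)^2,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}$$

Throughout, $I=[a_-,a_+]$ is a nondegenerate interval, $\sigma\in C^3(I)$ is positive, and $\sigma'$ has no zero. Let $u(a)$ solve (1.1), and let $z\in H_0^1(\Omega)$ be a measurement of it. The modified output least-squares (MOLS) method minimizes

$$J_\kappa(a)=J(a)+\kappa\|a\|_{H^k(\Omega)}^2,\qquad J(a)=\frac12\int_\Omega\sigma(a)|\nabla(u(a)-z)|^2, \tag{1.2}$$

over $A=\{a\in H^k(\Omega):a_-\le a\le a_+\}$. We take $k=1$ or $k=2$.

For $\sigma(a)=a$ this problem is convex, by results of Knowles [12] and of Gockenbach and Khan [6]. Jadamba, Khan, Kahler and Sama [9] introduced (1.2) for nonlinear $\sigma$ and asked which of its good properties survive. They proved existence and convergence of discretizations when the penalty space embeds compactly in the parameter space, as $H^2$ does in $L^\infty$. They also gave a sufficient condition for positivity of the second derivative. In their experiments, $\sigma(a)=a^3$ and $\sigma(a)=1/a$ were markedly more expensive than the linear map.

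Nonconvexity alone does not show that the extra cost is necessary. Indeed, $J$ is always convex in the variable $q=\sigma(a)$, and one might hope for a similar reformulation of $J_\kappa$.

The work on related functionals leaves this open. Christof and Hafemeyer [3] proved nonuniqueness of global minimizers for nonlinear tracking problems. Harrach [8] exhibited local minimizers in a finite-dimensional Calderón problem and found a convex reformulation. Kaltenbacher and Manns [10] developed relaxations for global optimization in coefficient identification. Bandeira, Maillard, Nickl and Wang [1] proved lower bounds for certain Markov chain methods in nonlinear regression. Wang [17] constructed polynomial-time estimators for the Darcy problem that avoid the usual penalized least squares, whose computation, he notes, could a priori be NP-hard. We know of no published lower bound for (1.2) that covers all algorithms.

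To state one, we fix the computational model. Divide $\Omega$ into $N^2$ squares and cut each along a diagonal. Let $V_N\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions on this mesh. An *instance* consists of $N$, the list of rational nodal values of some $z\in V_N$ with $|z|\le N$, and a rational $\kappa\in[1/N,1]$. The minimization is still over the infinite-dimensional set $A$.

An *approximation scheme* returns $\min_AJ_\kappa$ within a given $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. We call $\sigma$ *computable* if $a_\pm$ are rational and $\sigma(t)$ can be evaluated within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the length of the rational number $t$.

We show that the dividing line is the condition

$$\sigma'\sigma'''\le0\ \text{ on }I,\qquad\text{that is, }|\sigma'|\text{ is concave}. \tag{1.3}$$

If (1.3) holds, $k=1$ and $\sigma$ is computable, there is an approximation scheme (Theorem 2.2). If (1.3) fails at even one point, there is none for $k=1$ or $k=2$, unless $\mathrm P=\mathrm{NP}$ (Theorem 5.1). Both nonlinear maps tested in [9] are on the hard side, on every interval of positive numbers.

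The lower bound is the main result. When (1.3) fails, suitable data create thin channels, parallel to the flow, that can be in either of two states. The misfit forces the total conductance of a bundle of channels to be nearly constant along the flow. By varying the widths of the channels, we turn this constraint into the clauses of a satisfiability problem.

## 2. Solvability and an approximation scheme

Replacing $a$ by $-a$ if necessary, we assume that $\sigma'>0$. The letters $c,C$ denote positive constants depending only on $\sigma$ and $k$. The weak form of (1.1) gives

$$J(a)=\frac12\int_\Omega u(a)-\int_\Omega z+\frac12\int_\Omega\sigma(a)|\nabla z|^2, \tag{2.1}$$

$$\int_\Omega u(a)=\sup_{v\in H_0^1(\Omega)}\int_\Omega\big(2v-\sigma(a)|\nabla v|^2\big).$$

Hence $J$ is convex in $q=\sigma(a)$ and lower semicontinuous under almost everywhere convergence. The direct method shows that $J_\kappa$ has a minimizer.

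Put $\tau=\sigma^{-1}$ and $\psi=(\sigma'\circ\tau)^2$. Since $\psi''=2(\sigma'''/\sigma')\circ\tau$, condition (1.3) says that $\psi$ is concave. For $k=1$ the penalty becomes

$$R(q)=\int_\Omega\Big(\frac{|\nabla q|^2}{\psi(q)}+\tau(q)^2\Big),\qquad q\in X=\sigma(A).$$

The set $X$ is convex. The first integrand is known to be convex in $(q,\nabla q)$ when $\psi$ is concave [4]; the case $\psi(q)=q$ appears in [2]. The second need not be convex, but the defect is confined to finitely many directions.

**Lemma 2.1.** *Assume (1.3). There are $d\in\mathbb N$ and $C_0>0$, depending only on $\sigma$, such that $R(q)+C_0\|\Pi q\|_{L^2}^2$ is convex on $X$. Here $\Pi$ averages over each of the $d^2$ squares of side $1/d$.*

*Proof.* Let $v$ be a difference of two elements of $X$, and put $w=v/\psi(q)$. The second derivative of $|\nabla q|^2/\psi(q)$ in the direction $v$ is

$$2\psi(q)|\nabla w|^2-\psi''(q)w^2|\nabla q|^2.$$

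Thus $R''(q)(v,v)\ge c\|\nabla w\|^2-C\|w\|^2$. On each square $S$, the mean $\bar w$ of $w$ satisfies

$$\bar w\int_S\psi(q)=\int_Sv-\int_S\psi(q)(w-\bar w).$$

Poincaré's inequality therefore gives $\|w\|^2\le Cd^{-2}\|\nabla w\|^2+C\|\Pi v\|^2$. Take $d$ and then $C_0$ large. ∎

We search over these directions on a grid, as Vavasis [16] did for indefinite quadratic programs.

**Theorem 2.2.** *Let $k=1$, let $\sigma$ be computable, and assume (1.3). Then there is an approximation scheme. It also returns a piecewise linear $q$ with $J_\kappa(\tau(q))\le\min_AJ_\kappa+\varepsilon$.*

*Proof.* Here "polynomial" refers to $N$ and $1/\varepsilon$. Let $q^*=\sigma(a^*)$ for a minimizer $a^*$. Comparison with a constant shows that $\|\nabla q^*\|_{L^2}$ is polynomially bounded.

Extend $q^*$ by even reflections and mollify it with a radial kernel of radius $\rho$. The result $q_\rho$ lies in $X$ and is within $C\rho\|\nabla q^*\|_{L^2}$ of $q^*$ in $L^2$. By Jensen's inequality, mollification does not increase $\int|\nabla q|^2/\psi(q)$. The nodal interpolant of $q_\rho$ on a mesh of size $h$ differs from it by at most $Ch\rho^{-2}$ in $W^{1,\infty}$.

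The remaining terms of $J_\kappa$ are Hölder continuous in $q\in L^2$, with polynomial constants. For the first term of (2.1), this follows from

$$\int u(a)-\int u(\tilde a)=\int(\sigma(\tilde a)-\sigma(a))\nabla u(a)\cdot\nabla u(\tilde a)$$

and Meyers' estimate, which bounds $\nabla u(a)$ in some $L^t(\Omega)$ with $t>2$, uniformly in $a\in A$ [14, 7]. We can thus choose $1/\rho$ and then $1/h$ polynomial so that restricting to piecewise linear $q\in X$ raises the minimum by at most $\varepsilon/4$.

By Lemma 2.1, for each $\xi$ in the range of $\Pi$ the functional

$$q\mapsto J_\kappa(\tau(q))+\kappa C_0\|\Pi q-\xi\|^2$$

is convex. Minimizing it also over $\xi$ recovers the original problem. A grid of $O(\varepsilon^{-d^2/2})$ values of $\xi$ suffices for an error of $\varepsilon/4$.

Each resulting problem is a convex program on a box, with polynomially bounded dimension, diameter and gradient. Its values and gradients involve only $u(a)$ and explicit integrals. The functions $\tau,\psi,\psi'$ in these integrals are obtained from $\sigma$ by bisection and difference quotients. Since $\|\nabla q\|_\infty\le C/h$ and $\Omega$ is convex, $\|u(a)\|_{H^2}\le C/h$. Quadrature and a finite element solve on a finer mesh therefore give values and gradients to any inverse polynomial accuracy in polynomial time.

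The averaged projected gradient method reaches accuracy $\varepsilon/4$ in polynomially many steps. A gradient error $\varepsilon'$ adds at most $\varepsilon'$ times the diameter to its error bound, so this accuracy of evaluation suffices. We return the best candidate. ∎

## 3. A one-dimensional problem with two states

From now on $k\in\{1,2\}$ and (1.3) fails. Put $\ell=a_+-a_-$ and

$$s(t)=\sigma(a_-+t)-\sigma(a_-),\qquad 0\le t\le\ell,$$

so that $ct\le s(t)\le Ct$. On $K=\{B\in H_0^k(-1,1):0\le B\le\ell\}$ define, for a continuous function $p$,

$$W_p(B)=\int_{-1}^1\big(|B^{(k)}|^2+p\,s(B)\big),\qquad e(p)=\min_KW_p,\qquad m(B)=\int_{-1}^1s(B).$$

We call $m(B)$ the *mass* of $B$. In the next proof, a concentrated oscillating $p$ produces the effective potential $-(s')^2$. This is the mechanism of Kapitza's pendulum [13, §30].

**Lemma 3.1.** *There are polynomials $g,g_*$ and numbers $0\le\mu_0<\mu_1$ with the following properties, where $\Delta=\mu_1-\mu_0$ and $M_i=(\mu_i-\Delta/100,\mu_i+\Delta/100)$.*

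*(i) Every minimizer of $W_g$ has mass in $M_0\cup M_1$, and both intervals occur.*

*(ii) Every minimizer of $W_{g_*}$ has mass in $M_1$.*

*Proof. Step 1: a point potential.* For $\Lambda>0$ and $\nu\in\mathbb R$ let

$$V(B)=\int|B^{(k)}|^2+\Lambda U(B(0)),\qquad U(t)=\nu s(t)-s'(t)^2.$$

Given $B(0)=t$, the integral is uniquely minimized by $t\Phi$, where $\Phi(y)=1-|y|$ for $k=1$ and $\Phi(y)=1-3y^2+2|y|^3$ for $k=2$. Its value is $c_kt^2$ with $c_k>0$.

Since $\psi$ is not concave, $c_kt^2-\Lambda s'(t)^2$ is not a convex function of $s(t)$ when $\Lambda$ is large. Some supporting line then touches its graph at least twice. We can therefore fix $\Lambda$ and $\nu$ so that the minimizers of $V$ are the functions $t\Phi$ with $t$ in a compact set $\mathcal T$ having extreme points $t_0<t_1$. Set $\mu_i=m(t_i\Phi)$.

*Step 2: selecting the extreme points.* Take a continuous $\gamma\ge0$, not identically zero, supported where $0<\Phi\le\varepsilon_1$. The function $F(t)=\int\gamma\,s(t\Phi)$ satisfies $F'>0$ and $|F''|\le C\varepsilon_1F'$. For small $\varepsilon_1$, the ratio $t/F'(t)$ is strictly increasing, so $t^2$ is a strictly convex function of $F(t)$.

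Consequently $\lambda F(t)-c_kt^2$ can be minimal on $\mathcal T$ only at $t_0$ or $t_1$. Only $t_1$ is optimal for $\lambda=0$, and only $t_0$ for some large $\lambda=\lambda_1$. Consider

$$V_{\theta,\lambda}(B)=V(B)+\theta\Big(\lambda\int\gamma\,s(B)-\int|B^{(k)}|^2\Big).$$

Let $\theta\downarrow0$ while $\lambda$ converges in $[0,\lambda_1]$. Minimizers of $V_{\theta,\lambda}$ are bounded in $H^k$, so they form a minimizing sequence for $V$. A subsequence converges weakly to some $t\Phi$ with $t\in\mathcal T$. The convergence is strong, because the norms converge. Comparison with the other minimizers of $V$ shows that $t$ minimizes $\lambda F(t)-c_kt^2$ on $\mathcal T$.

Hence, for a small fixed $\theta$, the family $V_{\theta,\lambda}$ has the following property.

**(P)** For every $\lambda\in[0,\lambda_1]$, all minimizers have mass in $M_0\cup M_1$. All masses lie in $M_1$ when $\lambda=0$, and in $M_0$ when $\lambda=\lambda_1$.

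Dividing by $1-\theta$ and renaming $\Lambda$ and $\gamma$, we obtain (P) for the family $V(B)+\lambda\int\gamma\,s(B)$.

*Step 3: removing the point potential.* Choose $0\le S\in C_c^\infty(-1,1)$ with $\int|S^{(k)}|^2=\Lambda$, and set

$$S_\varepsilon(y)=\varepsilon^{k-1/2}S(y/\varepsilon),\qquad g_\varepsilon=-2(-1)^kS_\varepsilon^{(2k)}+\nu|S_\varepsilon^{(k)}|^2.$$

As $\varepsilon\to0$, we have $S_\varepsilon\to0$ uniformly, $S_\varepsilon^{(k)}\rightharpoonup0$ in $L^2$, and $|S_\varepsilon^{(k)}|^2\to\Lambda\delta_0$. Integration by parts gives

$$W_{g_\varepsilon}(B)=\int\big|B^{(k)}-s'(B)S_\varepsilon^{(k)}\big|^2+\int|S_\varepsilon^{(k)}|^2U(B)+R_\varepsilon(B).$$

Here $R_\varepsilon=0$ for $k=1$. For $k=2$ it equals $-2\int S_\varepsilon''s''(B)(B')^2$, which is bounded in modulus by $C\varepsilon^{1/2}\|B''\|_{L^2}^2$.

These functionals are uniformly coercive for small $\varepsilon$. Moreover, $B_\varepsilon\rightharpoonup B$ implies $\liminf W_{g_\varepsilon}(B_\varepsilon)\ge V(B)$. Conversely, if $B\in K$ and $\max B<\ell$, then $B_\varepsilon=B+s'(B(0))S_\varepsilon$ eventually lies in $K$, and $W_{g_\varepsilon}(B_\varepsilon)\to V(B)$. Such $B$ are dense in $K$.

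The mass and $\int\gamma\,s(B)$ are weakly continuous. It follows that, along any sequence with $\varepsilon\to0$ and $\lambda$ convergent, weak limits of minimizers of $W_{g_\varepsilon+\lambda\gamma}$ minimize the limiting functional. Thus (P) holds for $W_{g_\varepsilon+\lambda\gamma}$ with a small fixed $\varepsilon$. By the same compactness argument, (P) persists when $g_\varepsilon$ and $\gamma$ are replaced by uniformly close polynomials $g_*$ and $\gamma_*$.

For $i=0,1$, consider the set of $\lambda$ for which some minimizer of $W_{g_*+\lambda\gamma_*}$ has mass in $M_i$. These two sets are closed and nonempty, and they cover $[0,\lambda_1]$. They have a common point $\lambda$, and we take $g=g_*+\lambda\gamma_*$. ∎

Write $M(g)=M_0\cup M_1$ and $M(g_*)=M_1$. The boundary conditions in $K$ can be enforced by a penalty.

**Lemma 3.2.** *There are $c_0,C>0$ such that the following holds for $p\in\{g,g_*\}$ and $0<\theta\le c_0$. If $B\in H^k(-2,2)$ and $0\le B\le\ell$, then*

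$$\widehat W_p(B):=\int_{-2}^2|B^{(k)}|^2+\int_{-1}^1p\,s(B)+\theta^{-12}\int_{1<|y|<2}s(B)\ \ge\ e(p)-C\theta.$$

*If also $m(B)\notin M(p)$, then $\widehat W_p(B)\ge e(p)+c_0$.*

*Proof.* We may assume that $\widehat W_p(B)\le e(p)+1$. Then $\|B\|_{H^k}\le C$. On $1<|y|<2$ we have $\|B\|_{L^2}\le C\theta^6$ and, if $k=2$, $\|B'\|_{L^2}\le C\theta^3$ by interpolation.

Let $0\le\chi\le1$ equal one on $[-1,1]$, have support in $(-1-\theta,1+\theta)$, and satisfy $|\chi^{(i)}|\le C\theta^{-i}$. Then $\|(\chi B)^{(k)}-\chi B^{(k)}\|_{L^2}\le C\theta$. Thus $\tilde B(y)=(\chi B)((1+\theta)y)$ belongs to $K$ and satisfies

$$W_p(\tilde B)\le\widehat W_p(B)+C\theta,\qquad|m(\tilde B)-m(B)|\le C\theta.$$

This proves the first claim. By compactness and Lemma 3.1, there is $c_1>0$ such that $W_p\ge e(p)+c_1$ at every element of $K$ whose mass is within $c_1$ of the complement of $M(p)$. The second claim follows for small $c_0$. ∎

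Fix minimizers $B_0,B_1$ of $W_g$ with masses $m_i\in M_i$, and a minimizer $B_*$ of $W_{g_*}$ with mass $m_*$. Put

$$\beta=(2m_0+m_1)/m_*\in(0,4).$$

## 4. Construction of the data and energy estimates

We use the following NP-complete problem [15], [5, LO4]. Given three-element sets $T_1,\dots,T_n\subset\{1,\dots,n\}$, decide whether some $\iota\in\{0,1\}^n$ satisfies $\sum_{j\in T_i}\iota_j=1$ for every $i$. By repeating clauses and adding unused variables, we have made the numbers of clauses and variables equal, and we may assume that $n$ is large.

The symbol $C_n$ denotes a quantity at most $Cn^C$, which may change from line to line. Let $P\ge20n(n+1)$ be a fixed power of $n$, large enough to dominate these quantities where required below. The quantities $C_n$ do not depend on this choice. Given $\eta\in(0,1/4)$, set

$$L=4nP^2,\qquad\theta=\frac1{nL},\qquad\Gamma=\theta^{-12},\qquad r=L^{-\lceil7/\eta\rceil}.$$

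We first describe the geometry in a variable $y\in\mathbb R^2$. Fix a piecewise polynomial $\omega\in C^2(\mathbb R)$ with rational coefficients such that $0\le\omega\le1$, $\omega=1$ on $[2,3]$, and $\omega=0$ outside $(1,4)$. For $1\le i\le n$, let $\omega_i$ be the $4nP$-periodic function equal to $\omega(y_1/P-4(i-1))$ on $[0,4nP]$. Thus $[0,L]$ consists of $P$ *periods*, and each period has one slot of length $4P$ for each clause. Define

$$w_0=1+n\beta\Big(1-\sum_i\omega_i\Big),\qquad w_j=1+n\sum_{i:\,j\in T_i}\omega_i\quad(1\le j\le n).$$

Then $1\le w_j\le5n$ and $|w_j'|+|w_j''|\le C_n/P$. With $o_j=10n(2j+1)$, the *channel* $j\in\{0,\dots,n\}$ is

$$\{0<y_1<L,\ |y_2-o_j|<w_j(y_1)\}.$$

Even with their widths doubled, the channels are disjoint and lie in $(0,L)\times(0,Y)$, where $Y=20n(n+1)$. Denote their union by $\Sigma$.

Put $p_0=g_*$ and $p_j=g$ for $j\ge1$. On $Q=(-2L,2L)^2$ define

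$$G(y)=w_j^{-2k}\,p_j\Big(\frac{y_2-o_j}{w_j}\Big)\ \text{ in channel }j,\qquad G=2\Gamma\ \text{ in }Q\setminus\Sigma.$$

Next we place this pattern in $\Omega$. Let $u_0=u(a_-)$. This function is positive and symmetric about the line $x_2=1/2$. There is therefore a rational point $x_0\in\Omega$ on that line with $\nabla u_0(x_0)=(\alpha,0)$ and $\alpha\ne0$. Fix a rational $\kappa_0\in(0,1]$ with $4\kappa_0\max(|g|,|g_*|)\le\alpha^2$ on $[-1,1]$. We identify $x$ and $y$ through $x=x_0+ry$, and take

$$\kappa=\kappa_0r^{2k}.$$

**Lemma 4.1.** *If $N$ is a sufficiently large fixed power of $n$, there is an instance $(N,z,\kappa)$ such that*

$$\Big\|\tfrac12\big(|\nabla z|^2-|\nabla u_0|^2\big)-\kappa_0\widehat G\Big\|_{L^1(\Omega)}\le r^2,\qquad\|\nabla(z-u_0)\|_{L^2(\Omega)}\le\kappa^{1/(2k)-\eta}, \tag{4.1}$$

*where $\widehat G=G$ in $Q$ and $\widehat G\ge0$ elsewhere. It can be computed in polynomial time from the clauses and $O(\log n)$ digits of finitely many fixed real numbers.*

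*Proof.* Let $Q'=(-3L,3L)^2$. Take a fixed piecewise polynomial $C^2$ cutoff $\chi$ with rational coefficients, equal to one on $[-2,2]^2$ and supported in $(-3,3)^2$. Put

$$z_0=u_0-\chi(y/L)\,(u_0-u_0(x_0)).$$

Then $z_0$ is constant in $Q$ and equals $u_0$ outside $Q'$. In $Q'$ we have $|\nabla z_0|+|\nabla u_0|\le\rho_0$ for a fixed rational $\rho_0$. Define

$$\rho=(|\nabla u_0|^2+2\kappa_0G)^{1/2}\ \text{ in }Q,\qquad\rho=\rho_0\ \text{ in }Q'\setminus Q,\qquad\rho=0\ \text{ elsewhere}.$$

The radicand is at least $\alpha^2/4$. Hence $\rho$ is Lipschitz away from finitely many curves. Its supremum, its Lipschitz constant, the length of the curves and $\|z_0\|_{H^2}$ are all polynomially bounded in $n$, independently of $N$.

Let $h=1/N$. Give $z$ the nodal values $z_0+h\rho$ on even rows of the mesh and $z_0$ on odd rows. On triangles away from the curves, the added term has gradient $(0,\pm\rho)$, up to $O(h)$ times the Lipschitz constant. The remaining triangles have area $O(h)$ times a polynomial. Together with the interpolation estimate for $z_0$, this yields

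$$\|\nabla z-\nabla z_0-(0,\pm\rho)\|_{L^2(\Omega)}\le n^{O(1)}h^{1/2}, \tag{4.2}$$

where the sign alternates between rows.

Define $2\kappa_0\widehat G=|\nabla z_0+(0,\pm\rho)|^2-|\nabla u_0|^2$. This function has the required properties, and (4.2) gives the first bound in (4.1) for large $N$. It also gives $\|\nabla(z-u_0)\|_{L^2}\le CrL\Gamma^{1/2}\le CrL^{13}$, which implies the second by the choice of $r$.

Estimate (4.2) survives errors $O(h^2)$ in the nodal values, and misclassification of nodes within $O(h)$ of the curves. The double sine series gives $u_0$ and $\nabla u_0$ to inverse polynomial accuracy in polynomial time. It therefore suffices to know $O(\log n)$ digits of $\sigma(a_-)$, of $\beta$, and of the coefficients of $g$ and $g_*$. ∎

For $a\in A$ put

$$b(y)=a(x_0+ry)-a_-,\qquad v(y)=r^{-1}(u(a)-u_0)(x_0+ry),$$

and extend $v$ by zero. We measure the objective by

$$\mathcal F(a)=\frac{J_\kappa(a)-J(a_-)}{\kappa_0r^2}-e_\Sigma,\qquad e_\Sigma=\sum_{j=0}^ne(p_j)\int_0^Lw_j^{1-2k}\,dy_1.$$

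Applying (2.1) once with the datum $z$ and once with the datum $u_0$ gives

$$J(a)-J(a_-)=\frac12\int_\Omega\sigma(a)|\nabla(u(a)-u_0)|^2+\frac12\int_\Omega s(a-a_-)\big(|\nabla z|^2-|\nabla u_0|^2\big).$$

Hence, by (4.1),

$$\mathcal F(a)=\int\Big(\frac{\sigma(a)}{2\kappa_0}|\nabla v|^2+|D^kb|^2+\widehat G\,s(b)\Big)dy-e_\Sigma+r^{2k-2}\|a\|_{H^{k-1}(\Omega)}^2+O(1), \tag{4.3}$$

uniformly in $a$ and $n$. Here $|D^kb|^2$ is the sum of the squared $y$-derivatives of order $k$. For every test function $\varphi$, the function $v$ satisfies

$$\int\sigma(a)\nabla v\cdot\nabla\varphi\,dy=-\int s(b)\,\mathbf d\cdot\nabla\varphi\,dy, \tag{4.4}$$

where $\mathbf d(y)=(\nabla u_0)(x_0+ry)$. In $Q$ we have $|\mathbf d-(\alpha,0)|\le CrL\le CL^{-2}$.

Finally, define the channel masses and their weighted sum by

$$\xi_j(y_1)=\int_{-1}^1s\big(b(y_1,o_j+w_j(y_1)t)\big)\,dt,\qquad\Xi=\sum_{j=0}^nw_j\xi_j.$$

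Thus $\Xi(y_1)$ is the integral of $s(b)$ over a cross-section of $\Sigma$. By the choice of the widths,

$$\Xi=\sum_{j=0}^n\xi_j+n\beta\xi_0+n\sum_i\omega_i\Big(\sum_{j\in T_i}\xi_j-\beta\xi_0\Big). \tag{4.5}$$

**Lemma 4.2.** *If the clauses are satisfiable, then $\min_A\mathcal F\le\frac12P^{1/2}$.*

*Proof.* Let $\iota$ satisfy the clauses. Take a cutoff $\zeta(y_1)\in[0,1]$ supported in $(0,L)$, equal to one on $[1,L-1]$, with $\|\zeta\|_{C^2}\le C$. Set

$$b=\zeta(y_1)\,B_{\iota_j}\big((y_2-o_j)/w_j(y_1)\big)\quad\text{in channel }j\ge1.$$

Use $B_*$ in the same way in channel $0$, and put $b=0$ elsewhere. Then $a=a_-+b$ belongs to $A$.

For $1\le y_1\le L-1$, the cross-sectional integral of $|\partial_2^kb|^2+Gs(b)$ is exactly $\sum_je(p_j)w_j^{1-2k}$. On this range, the squared derivatives of order at most $k$ that contain $\partial_1$ have total integral at most $C_nL/P^2\le C_n$. The two end zones and the lower-order term in (4.3) contribute at most $C_n$. Therefore

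$$\mathcal F(a)\le C\|\nabla v\|^2+C_n,\qquad\|\partial_1s(b)\|_{L^2}\le C_n.$$

By (4.5) and the definition of $\beta$, the function $\Xi$ is constant on $[1,L-1]$. Thus $\int|\Xi'|\le C_n$ and $\int\Xi'=0$. Let $\bar v(y_1)$ be the mean of $v$ over $0<y_2<Y$. Then

$$\int s(b)\,\partial_1v=-\int\partial_1s(b)\,(v-\bar v)-\int_0^L\Xi'\,\bar v\,dy_1.$$

The first term is at most $C_n\|\nabla v\|$ in modulus, by Poincaré's inequality in $y_2$.

For the second, we claim that the oscillation of $\bar v$ on $[0,L]$ is at most $C\log L\,\|\nabla v\|$. Indeed, $\bar v(y_1)$ differs from the mean of $v$ over an adjacent square of side $Y$ by at most $C\|\nabla v\|$. In two dimensions, each doubling of a square changes the mean by at most $C\|\nabla v\|$. After $O(\log L)$ doublings, the squares belonging to any two values of $y_1$ contain a common square of comparable size. This proves the claim.

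Taking $\varphi=v$ in (4.4) now gives $\|\nabla v\|\le C_n\log L$. Hence $\mathcal F(a)\le C_n\log^2L\le\frac12P^{1/2}$. ∎

**Lemma 4.3.** *Suppose that $a\in A$ and $\mathcal F(a)\le P^{1/2}$. Then there are a period $\mathcal I$ and a satisfying assignment $\iota$ such that $|\xi_j-\mu_{\iota_j}|\le\Delta/50$ throughout $\mathcal I$, for $1\le j\le n$.*

*Proof.* Let $Z$ be the set of $y_1\in(0,L)$ at which $\xi_j(y_1)\notin M(p_j)$ for some $j\ge0$. Apply Lemma 3.2 on almost every cross-section of each doubled channel, after the substitution $y_2=o_j+w_jt$. This multiplies the one-dimensional energy by $w_j^{1-2k}\in[(5n)^{-3},1]$. Because $w_j\ge1$, half of the potential $2\Gamma$ suffices for the penalty in that lemma. The accumulated error is $C\theta(n+1)L\le C$. From (4.3) we obtain

$$c\|\nabla v\|^2+\|\partial_1^kb\|^2+\Gamma\int_{Q\setminus\Sigma}s(b)+\frac{|Z|}{C_n}\le P^{1/2}+C.$$

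There are $P$ periods. For one of them, with $\mathcal S=Q\cap(\mathcal I\times\mathbb R)$, we therefore have

$$\int_{\mathcal S}\big(|\nabla v|^2+|\partial_1^kb|^2\big)+\int_{\mathcal S\setminus\Sigma}s(b)+|Z\cap\mathcal I|\le C_nP^{-1/2}\le1. \tag{4.6}$$

For any unit interval $\mathcal I'\subset\mathcal I$, it follows that $\int_{\mathcal I'\times(0,Y)}|\partial_1b|^2\le C_n$. For $k=2$ this uses interpolation and $0\le b\le\ell$. Since $w_j\xi_j$ is the integral of $s(b)$ over an interval with Lipschitz endpoints,

$$|\xi_j(y_1)-\xi_j(y_1')|\le C_n|y_1-y_1'|^{1/2}\qquad(y_1,y_1'\in\mathcal I,\ |y_1-y_1'|\le1).$$

By (4.6), every point of $\mathcal I$ is within $C_nP^{-1/2}$ of $\mathcal I\setminus Z$. Thus $\xi_j$ is everywhere within $C_nP^{-1/4}\le\Delta/100$ of $M(p_j)$. By continuity, each $\xi_j$ stays within $\Delta/50$ of a single value $\mu_{\iota_j}$ on $\mathcal I$, and $\iota_0=1$.

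Suppose that $\iota$ violates the clause $T_i$, so that $t=\sum_{j\in T_i}\iota_j\ne1$. Let $[y^0,y^0+4P]$ be the slot of this clause in $\mathcal I$. For $y_1\in[y^0,y^0+P]$ and $y_1'=y_1+2P$, formula (4.5) gives

$$\Xi(y_1')-\Xi(y_1)=\sum_{j=0}^n\big(\xi_j(y_1')-\xi_j(y_1)\big)+n\Big(\sum_{j\in T_i}\xi_j(y_1')-\beta\xi_0(y_1)\Big).$$

The first sum is at most $0.08\,n\Delta$ in modulus. Since $\beta m_*=2m_0+m_1$, the last bracket differs from $(t-1)\Delta$ by at most $(0.06+0.03+0.12)\Delta$. The left side therefore has constant sign and modulus at least $\Delta/2$.

Let $\phi$ be the trapezoid that vanishes outside $[0,3]$, has slope $1$ on $[0,1]$, and has slope $-1$ on $[2,3]$. Let $\chi$ be a cutoff equal to one on $[-1,1]$ and supported in $(-2,2)$. We test (4.4) with

$$\varphi(y)=\phi\big((y_1-y^0)/P\big)\,\chi(y_2/P).$$

This function vanishes outside $\mathcal S$, and satisfies $\|\nabla\varphi\|_{L^2}\le C$ and $|\nabla\varphi|\le C/P$. By (4.6), the left side of (4.4) is at most $C_nP^{-1/4}$ in modulus.

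On the right side, replacing $\mathbf d$ by $(\alpha,0)$ and discarding $\mathcal S\setminus\Sigma$ changes the value by at most $C/P$. Since $Y\le P$, what remains is

$$\frac\alpha P\int_{y^0}^{y^0+P}\big(\Xi(y_1+2P)-\Xi(y_1)\big)\,dy_1,$$

whose modulus is at least $|\alpha|\Delta/2$. This is impossible for our choice of $P$. ∎

## 5. The computational lower bound

The construction uses real constants that we have not shown to be computable. A theorem of Karp and Lipton [11] removes this difficulty: if every problem in NP can be solved in polynomial time with $O(\log n)$ bits of advice depending only on the input length $n$, then $\mathrm P=\mathrm{NP}$. As a result, the next theorem needs no computability assumption on $\sigma$.

**Theorem 5.1.** *Let $k\in\{1,2\}$, and suppose that $\sigma'\sigma'''>0$ at some point of $I$. There is $\varepsilon_0>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm performs either of the following tasks:*

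*(i) computing $\min_AJ_\kappa$ with error at most $\kappa$;*

*(ii) computing a piecewise linear function on a uniform mesh that is within $\varepsilon_0$ of some global minimizer in $L^\infty(\Omega)$.*

*For every $\eta\in(0,1/4)$, this remains true on the instances satisfying*

$$\kappa\le\eta,\qquad\|\nabla(z-u(a^\dagger))\|_{L^2}\le\kappa^{1/(2k)-\eta},$$

*where the constant $a^\dagger$ is the endpoint of $I$ at which $\sigma$ is least.*

*Proof.* Given the clauses, construct the instance of Lemma 4.1. It satisfies the stated restrictions when $n$ is large.

Suppose that (i) can be performed. By Lemmas 4.2 and 4.3, $\min\mathcal F\le\frac12P^{1/2}$ if the clauses are satisfiable, and $\min\mathcal F>P^{1/2}$ otherwise. We compute $J(a_-)$ within $\kappa$ from (2.1), and $e_\Sigma$ within $1$ by quadrature. This needs only $O(\log n)$ digits of the earlier constants and of $e(g)$ and $e(g_*)$. Since $\kappa\le\kappa_0r^2$, we obtain $\min\mathcal F$ with bounded error, which decides satisfiability.

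Suppose instead that (ii) can be performed, with $2\varepsilon_0\|s'\|_\infty\le\Delta/10$. Truncate the output to $I$. On the first unit interval of each period we have $w_j=1$ for $j\ge1$. The output therefore determines the mean of $\xi_j$ on that interval within $\Delta/10$. We evaluate this mean with a further error of at most $\Delta/10$, using a fixed polynomial approximation of $s$, and round it to $\mu_0$ or $\mu_1$.

This produces $P$ candidate assignments. If the clauses are satisfiable, Lemma 4.3 applies to every global minimizer, so one of the candidates satisfies them. Checking the candidates decides satisfiability.

In both cases the only advice is $O(\log n)$ digits of a fixed finite list of numbers. Every problem in NP reduces to a system of clauses whose size, after padding, depends only on the input length. The Karp–Lipton theorem gives $\mathrm P=\mathrm{NP}$. ∎

Since $\kappa\ge1/N$, an approximation scheme would perform task (i). Together with Theorem 2.2, this gives the classification.

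**Corollary 5.2.** *Assume that $\mathrm P\ne\mathrm{NP}$, that $k=1$, and that $\sigma$ is computable. An approximation scheme exists if and only if $|\sigma'|$ is concave on $I$. In particular, for $\sigma(a)=a^p$ with rational $p\ne0$, on a rational interval $I\subset(0,\infty)$, a scheme exists if and only if $1\le p\le2$.*

The last statement follows from $\sigma'\sigma'''=p^2(p-1)(p-2)a^{2p-4}$.

**Remark 5.3.** The common parametrization $\sigma(a)=e^a$ is hard on every interval. Neither small contrast nor closeness to the identity helps. On $[1,2]$, for every small rational $\varepsilon>0$, the map $a+\varepsilon a^3$ is hard. With the $H^1$ penalty, the maps $a+\varepsilon a^2$ and $a-\varepsilon a^3$ admit approximation schemes.

## 6. Concluding remarks

With an $H^1$ penalty, the tractability of the linear MOLS problem extends to the computable maps with $|\sigma'|$ concave and, unless $\mathrm P=\mathrm{NP}$, to no others. For $a^3$ and $1/a$, under the same assumption, no convex reformulation or choice of discretization gives a polynomial-time global solver. This also holds for the $H^2$ penalty, which satisfies the compactness hypothesis of [9]. These are worst-case statements, and they do not predict running times on particular data.

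Two questions remain open. For $k=2$ we have not classified the nonaffine maps that satisfy (1.3). Also, our hard instances use an active lower bound on the coefficient and, for $k=1$, a noise level $\delta\le\kappa^{1/2-\eta}$. This exponent is arbitrarily close to that of the classical parameter choice $\delta^2=O(\kappa)$, but Theorem 5.1 does not cover that regime.
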